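# Pointwise Optimality of Self-Trained Gaussian Process Safety Filters: A Sharp Threshold at a Fixed State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters that combine Control Barrier Functions (CBFs) with Gaussian Process (GP) regression are often retrained on the inputs that they themselves produce. We ask whether this leads them to the oracle controller, which knows the true plant. We study the min-norm filter with one CBF chance constraint, retrained at a fixed state after $N$ measurements of a strictly safe backup input. Its confidence multiplier $\beta_t$ is nondecreasing and grows no faster than a power of $t$ below $1/2$, and measurements are either exact or follow the GP model. For large $N$ and on a confidence event, the filter remains feasible forever without probing, and with one input it converges to the oracle. With two or more inputs, a perfect nominal model and exact measurements, it converges to the oracle in every instance if and only if $\sum_t 1/(t\beta_t^2)=\infty$. The standard GP multiplier makes this series converge. In that case we show that, as $N\to\infty$, the inputs are confined for all time to an explicit affine Krylov space. When the series diverges, $\beta_t\to\infty$ and measurements are exact, we obtain the large-$N$ limit of the learning path: a staircase whose levels and waiting times have closed forms.

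## I. Introduction

### A. Motivation

Castañeda, Choi, Zhang, Tomlin and Sreenath [1] make the CBF quadratic program (QP) of [2] robust to model error by subtracting $\beta$ posterior standard deviations from a GP prediction of its constraint. The result is a second-order cone program (SOCP), whose pointwise feasibility they characterize. They train it on its own rollouts, and in a single-input simulation it closely matches the oracle QP.

It is natural to ask whether this must happen. The uncertainty shrinks at the inputs that the filter applies, but the filter avoids inputs whose uncertainty is large. With several inputs, it could settle on a safe but expensive one and never test a better one.

We study this question pointwise, at a state to which training keeps returning. The answer depends on how fast $\beta$ grows with the amount of data. The choice $\beta_t^2\asymp\ln t$ and the multiplier of [1] lie on opposite sides of a sharp threshold.

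### B. Related Work

Later work keeps GP filters feasible by modifying the input, through event-triggered probing [3], [4] or bandit exploration [5]. These results allow a moving state, but do not determine the limit of the unmodified filter. Safe linear bandit algorithms likewise rely on forced exploration or optimism [6], [7].

Controllers that trust their estimates can converge to wrong ones [8], [9], and recent results establish this almost surely in scalar-action models [10]. Our negative result has a different cause, since it holds when the estimate is exactly right at all times. It is closer to the observation that aversion to model uncertainty favors actions already tested [11]. We are not aware of an earlier threshold on the multiplier, or an earlier description of the resulting path.

Our proofs use the determinant bound of [12] and the martingale convergence of posterior means, as in [13]. We borrow the idea of resolving jumps by an arc-length change of time from the analysis of saddle-to-saddle dynamics [14].

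### C. Contributions

All results concern the fixed-state scheme and assumptions of Section III. First, we show that the average of the filter's past inputs is always feasible (Theorem 1). Second, we give a necessary condition, a sufficient condition, and a necessary and sufficient condition for self-training to remove the filter's conservatism (Theorems 2–4). The last of these is for a perfect nominal model and exact measurements. Third, for exact measurements and any nominal model, we compute the limiting learning path (Theorem 5).

## II. Background

### A. Control Barrier Functions

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathbb R^m$ and a CBF $B$. The CBF constraint is $L_fB(x)+L_gB(x)u+\gamma(B(x))\ge0$ [2]. We fix $x$, divide by the noise parameter $\sigma_n$ of the GP, and write the constraint as
$$h(u):=a+b^Tu=\theta^Ty\ge0,\qquad \theta=(a,b),\quad y=(1,u).$$
An input is *safe* if $h(u)\ge0$. When $a<0$ and $b\neq0$, the *oracle* input is the safe input of least norm, $u^*=-ab/\|b\|^2$. We write $\|v\|_M^2=v^TMv$.

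### B. Gaussian Process Regression at a Fixed State

With the affine dot product kernel of [1], the belief about $\theta$ is Gaussian. Let $\psi_0$ be its mean and $C_0\succ0$ its covariance. They account for the nominal model and for any offline data, collected at any states.

Measurements $z_s=\theta^Ty_s+e_s$ taken at $x$ update the belief by
$$\Lambda_t:=C_t^{-1}=\Lambda_0+\sum_{s=0}^{t-1}y_sy_s^T,\qquad \psi_t=C_t\Big(\Lambda_0\psi_0+\sum_{s=0}^{t-1}y_sz_s\Big).$$
The predicted standard deviation is $\sigma_t(u)=\|y\|_{C_t}$, and we abbreviate $\sigma_t=\sigma_t(u_t)$. The last $m$ entries of $\psi_t$ are denoted by $\hat b_t$, and the lower right $m\times m$ block of $C_t$ by $P_t$.

Let $\bar u_t=\frac1t\sum_{s<t}u_s$ and $\bar y_t=(1,\bar u_t)$, and let $n_0$ be the upper left entry of $\Lambda_0$. The Cauchy–Schwarz inequality and $\Lambda_t\succeq t\bar y_t\bar y_t^T$ give, respectively,
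$$\sigma_t(u)^2\ge\frac1{t+n_0}\ \text{ for all }u,\qquad \sigma_t(\bar u_t)^2\le\frac1t. \tag{1}$$

## III. The Self-Trained Safety Filter

The first $N$ measurements use a backup input $u_{\rm b}$. For $t\ge N$ we apply and measure the solution of the following program, or $u_{\rm b}$ if it is infeasible.

---
**GP-CBF-SOCP:**
$$u_t=\arg\min_{u\in\mathbb R^m}\|u\|^2\quad\text{s.t.}\quad \psi_t^Ty-\beta_t\sigma_t(u)\ge0. \tag{2}$$

---

This is the controller of [1] without its Lyapunov constraint. A reference input is handled by translating $u$, since $C_0$ is arbitrary. Three assumptions are in force throughout.

**Assumption 1.** The filter must intervene and the backup is strictly safe: $a<0<h(u_{\rm b})$.

**Assumption 2.** The schedule $\beta_t>0$ is deterministic and nondecreasing. For some $\varepsilon\in(0,1/4)$, the sequence $\beta_t/t^{1/2-2\varepsilon}$ is eventually nonincreasing.

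**Assumption 3.** One of the following holds.

- **(M1)** Exact measurements: $e_t=0$, and $\theta$ is arbitrary.
- **(M2)** GP model: $\theta\sim\mathcal N(\psi_0,C_0)$, and the $e_t$ are standard normal, independent of each other and of $\theta$. Our conclusions then refer to the event in Assumption 1.

We call a schedule *summable* if $\sum_t1/(t\beta_t^2)<\infty$.

**Remark 1.** Following [15], the multiplier in [1] is $\beta_t^2=2\eta^2+300\kappa_{t+1}\ln^3((t+1)/\delta)$, where $\kappa_t$ is the maximum information gain. This schedule is summable. It satisfies Assumption 2 when $\kappa_t$ is replaced by a bound of the usual form $c_1t^{c_2}\ln^{c_3}t$ with $c_2<1$. The schedule $\beta_t^2=c\ln t$, which has the order of the finite-dimensional confidence bound of [12], is not summable.

Define the confidence event
$$\mathcal E_N=\{\|\psi_t-\theta\|_{\Lambda_t}\le\varepsilon\beta_t\ \text{ for all }t\ge N\}.$$

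**Lemma 1.** Under (M1), $\mathcal E_N$ holds for all $N$ if $\psi_0=\theta$, and for large $N$ if $\beta_t\to\infty$. Under (M2), $\mathbb P(\mathcal E_N)\to1$ if $\varepsilon^2\beta_t^2\ge3\ln t$ for large $t$. In both cases $\psi_t$ converges almost surely to some $\psi_\infty$, and $\sup_t\|\psi_\infty-\theta\|_{\Lambda_t}<\infty$.

*Proof.* Under (M1),
$$\psi_t-\theta=C_t\Lambda_0(\psi_0-\theta). \tag{3}$$
Since $C_t$ decreases, $\psi_t$ converges and $\|\psi_t-\theta\|_{\Lambda_t}\le\|\psi_0-\theta\|_{\Lambda_0}$.

Under (M2), $\psi_t$ is a martingale bounded in $L^2$, and $\|\psi_t-\theta\|^2_{\Lambda_t}$ has the $\chi^2_{m+1}$ law. It exceeds $3\ln t$ with probability $t^{-3/2+o(1)}$, which is summable. By Fatou's lemma its lower limit is almost surely finite.

In both cases, monotonicity of $\Lambda_t$ gives $\|\psi_\infty-\theta\|_{\Lambda_s}\le\liminf_t\|\psi_t-\theta\|_{\Lambda_t}$ for every $s$. ∎

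## IV. Analysis of Pointwise Feasibility

Since $\beta_t$ may grow without bound, the backup need not remain feasible. However, the safety margins of the filter's own inputs accumulate quickly enough to certify their average.

**Theorem 1 (Recursive feasibility).** There is $N_*$, depending only on $h(u_{\rm b})$, $C_0$ and the schedule, such that the following holds on $\mathcal E_N$ when $N\ge N_*$. For every $t\ge N$, the average $\bar u_t$ is strictly feasible for (2), the input $u_t$ is safe, and
$$\|u_t\|\le\|\bar u_t\|\le\|u_{\rm b}\|,\qquad \|\bar u_{t+1}\|^2\le\|\bar u_t\|^2-\frac{\|u_t-\bar u_t\|^2}{t+1}. \tag{4}$$

*Proof.* We show by induction that
$$\sum_{s<t}h(u_s)>(1+\varepsilon)\beta_t\sqrt t. \tag{5}$$
At $t=N$ the left side is $Nh(u_{\rm b})$ and the right side is $O(N^{1-2\varepsilon})$, so (5) holds for large $N$.

Suppose that (5) holds at time $t$. By $\mathcal E_N$ and (1),
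$$\psi_t^T\bar y_t-\beta_t\sigma_t(\bar u_t)\ge h(\bar u_t)-(1+\varepsilon)\beta_t/\sqrt t>0.$$
Thus (2) is strictly feasible, and its solution satisfies
$$h(u_t)\ge(1-\varepsilon)\beta_t\sigma_t\ge(1-\varepsilon)\beta_t/\sqrt{t+n_0}.$$
Assumption 2 and Bernoulli's inequality give
$$\beta_{t+1}\sqrt{t+1}\le\beta_t\sqrt t\,(1+1/t)^{1-2\varepsilon}\le\beta_t\sqrt t+(1-2\varepsilon)\beta_t/\sqrt t.$$
Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, inequality (5) holds at $t+1$ provided $N_*$ is large.

Finally, $u_t$ is the projection of the origin onto a convex set containing $\bar u_t$. Hence $\|u_t\|^2\le\|\bar u_t\|^2-\|u_t-\bar u_t\|^2$. Convexity of $\|\cdot\|^2$ and $\bar u_N=u_{\rm b}$ give (4). ∎

We call a run *regular* if $N\ge N_*$ and $\mathcal E_N$ holds.

## V. Analysis of Pointwise Optimality

For $t\ge N$, define
$$d_t=\beta_t\nabla\sigma_t(u_t),\qquad \omega_t=\frac{\sigma_t^2}{\beta_t^2(1+\sigma_t^2)},\qquad \Omega_t=\sum_{s=N}^{t-1}\omega_s.$$
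The vector $d_t$ measures how much the robustness term deflects the input from the estimated safety direction $\hat b_t$. The next lemma shows that the filter learns exactly along $d_t$, at the pace of the *learning clock* $\Omega_t$.

**Lemma 2.** Let $K=\|C_0\|(1+\|u_{\rm b}\|^2)$. On a regular run, for $t\ge N$:

(a) $\psi_t^Ty_t=\beta_t\sigma_t$, $\ |h(u_t)-\beta_t\sigma_t|\le\varepsilon\beta_t\sigma_t$, and $\hat b_t-d_t=\nu_tu_t$ for some $\nu_t>0$.

(b) $P_{t+1}=P_t-\omega_td_td_t^T$.

(c) The numbers $\zeta_t=\|u_t-\bar u_t\|^2+\beta_t^2\sigma_t^2$ satisfy $\sum_t\zeta_t/t<\infty$.

(d) The clock satisfies
$$\sum_{s=N}^{t-1}\frac1{(s+n_0+1)\beta_s^2}\le\Omega_t\le(m+1)\Big[\frac{\ln(1+K(N+1))}{\beta_N^2}+\sum_{N<s<t}\frac1{s\beta_s^2}\Big].$$

*Proof.* Since $u_t$ is safe, it is nonzero. The constraint is therefore active, and by strict feasibility the KKT conditions hold with a positive multiplier. Together with $\mathcal E_N$, this gives (a).

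We have $C_{t+1}=C_t-C_ty_ty_t^TC_t/(1+\sigma_t^2)$, and the last $m$ entries of $C_ty_t$ are $\sigma_td_t/\beta_t$. This gives (b).

Let $I$ be a finite set of times. Deleting the measurements outside $I$ can only increase each $\sigma_t$. After that deletion, $\prod_{t\in I}(1+\sigma_t^2)$ equals $\det(\Lambda_0+\sum_{t\in I}y_ty_t^T)/\det\Lambda_0$. Hence
$$\sum_{t\in I}\frac{\sigma_t^2}{1+\sigma_t^2}\le\sum_{t\in I}\ln(1+\sigma_t^2)\le(m+1)\ln(1+K|I|). \tag{6}$$
Since $\sigma_t^2\le K$, the sum of $\sigma_t^2$ over $2^i\le t<2^{i+1}$ is $O(i)$. On this range $\beta_t^2/t=O(2^{-4\varepsilon i})$. Together with (4), this proves (c).

The lower bound in (d) follows from (1). The upper bound follows from (6) by summation by parts, because $1/\beta_t^2$ is nonincreasing. ∎

**Corollary 1 (One input).** If $m=1$, then $u_t\to u^*$ on every regular run.

*Proof.* By (c), $\zeta_t\to0$ along a subsequence. Along it $h(\bar u_t)\to0$, that is, $\bar u_t\to u^*$. By (4), $\limsup_t\|u_t\|\le\|u^*\|$. Every $u_t$ is safe, so $u_t\to u^*$. ∎

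### A. Necessary Condition

Define
$$A=[\,-u_{\rm b}\ \ I_m\,],\qquad S=A\Lambda_0A^T\succ0,\qquad \mathcal K_j=\operatorname{span}\{Su_{\rm b},\dots,S^ju_{\rm b}\},$$
with $\mathcal K_0=\{0\}$. Let $p_j$ be the point of least norm in $u_{\rm b}+\mathcal K_j$. These points are the residuals of the minimal residual method for $S$ [16], and they do not depend on the plant.

Let $k$ be the first index for which $p_k$ is unsafe. We have $p_0=u_{\rm b}$, and $p_m=0$ by the Cayley–Hamilton theorem, so $1\le k\le m$.

**Theorem 2 (Confinement).** If the schedule is summable, then as $N\to\infty$,
$$\sup_{t\ge N}\operatorname{dist}(u_t,\,u_{\rm b}+\mathcal K_k)\to0. \tag{7}$$
If $k=1$, then also
$$\limsup_{t\to\infty}\|u_t-u^\circ\|\to0,\qquad\text{where}\quad u^\circ=u_{\rm b}-\frac{h(u_{\rm b})}{b^TSu_{\rm b}}Su_{\rm b}. \tag{8}$$
The limits are deterministic under (M1) and hold in probability under (M2).

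*Proof.* See Appendix. ∎

Suppose that $u^*\notin u_{\rm b}+\mathcal K_k$. Then for large $N$ the filter stays a fixed distance from the oracle forever, with high probability in case (M2). This applies to almost every $\theta$ for which $k<m$, because $u_{\rm b}+\mathcal K_{m-1}$ is a fixed proper affine subspace.

The number $k$ of directions can be much smaller than $m$. If $\chi$ is the condition number of $S$, the Chebyshev bound [16] gives $\|p_j\|\le2e^{-2j/\sqrt\chi}\|u_{\rm b}\|$. Since $p_{k-1}$ is safe, $\|p_{k-1}\|\ge\|u^*\|$, and so
$$k\le1+\frac{\sqrt\chi}{2}\ln\frac{2\|u_{\rm b}\|}{\|u^*\|}.$$

### B. Sufficient Condition

If the schedule is not summable, the effect of the robustness term disappears. This result needs no limit in $N$.

**Theorem 3 (Vanishing conservatism).** Suppose that the schedule is not summable. On a regular run (almost surely, under (M2)), $u_t$ converges to the solution $u_\infty$ of the QP
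$$\min_u\|u\|^2\quad\text{s.t.}\quad\psi_\infty^Ty\ge0, \tag{9}$$
and $h(u_\infty)=0$.

*Proof.* Lemma 2(b) gives $\sum_t\omega_t\|d_t\|^2\le\operatorname{tr}P_N$. With (1) and Lemma 2(c), we obtain
$$\sum_t\frac{\|d_t\|^2+\zeta_t}{t\beta_t^2}<\infty.$$
Hence along a subsequence $d_t\to0$, $\zeta_t\to0$, and $u_t$ tends to a safe, and thus nonzero, point $u_\infty$. Passing to the limit in Lemma 2(a) gives $h(u_\infty)=0$ and
$$\psi_\infty=\nu\,(-\|u_\infty\|^2,\ u_\infty)\quad\text{for some }\nu\ge0.$$

By (1) and Lemma 2(a), $\|\theta\|^2_{\Lambda_t}\ge\sum_{s<t}h(u_s)^2\to\infty$. Lemma 1 therefore excludes $\psi_\infty=0$. So $\nu>0$, and $u_\infty$ solves (9).

Along the subsequence $\bar u_t\to u_\infty$, so (4) gives $\limsup_t\|u_t\|\le\|u_\infty\|$. Every limit point of $u_t$ is feasible for (9), and hence equals $u_\infty$. ∎

**Remark 2.** Under (M2), with the whole model error drawn from the GP, Theorems 1 and 3 also hold at the common initial state $x$ of repeated rollouts whose other samples are kept. Suppose that those samples lie in a set $\mathcal X'$, and that $\theta$ has nonsingular covariance given the GP on $\mathcal X'$. Then $\Lambda_t-\sum_{s<t}y_sy_s^T$ is nondecreasing and bounded. Thus (1) holds with a larger $n_0$, (6) remains valid, and Lemma 2(b) holds with "$\preceq$". The two proofs are otherwise unchanged.

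### C. Necessary and Sufficient Condition

To isolate conservatism from estimation error, we now let the nominal model be correct.

**Theorem 4 (Threshold).** Let $m\ge2$, and fix a schedule satisfying Assumption 2. The following are equivalent.

1. For all $C_0\succ0$ and all $\theta,u_{\rm b}$ satisfying Assumption 1, with $\psi_0=\theta$ and exact measurements, $u_t\to u^*$ for every sufficiently large $N$.
2. $\sum_t1/(t\beta_t^2)=\infty$.

*Proof.* Here $\psi_t=\theta$ for all $t$, so Theorem 3 shows that 2) implies 1).

Conversely, let the schedule be summable. Take $C_0=I$ and a strictly safe $u_{\rm b}$ that is not parallel to $b$. Then $S=I+u_{\rm b}u_{\rm b}^T$, so $\mathcal K_1=\mathbb Ru_{\rm b}$, $p_1=0$ and $k=1$. The line $\mathbb Ru_{\rm b}$ misses $u^*$, so 1) fails by Theorem 2. ∎

### D. The Learning Path

We return to an arbitrary nominal model and set $\xi=A\Lambda_0(\psi_0-\theta)$. Start from $P^{(0)}=S^{-1}$ and $L_0=0$, and repeat the following steps for $j=0,1,\dots$

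1. Let $\mathcal D_j=\ker P^{(j)}$, and let $u^{(j)}$ be the safe point of least norm in $u_{\rm b}+\mathcal D_j$. Let $\mu_j\ge0$ be its multiplier, so that $\mu_jh(u^{(j)})=0$ and $r_j:=u^{(j)}-\mu_jb$ is orthogonal to $\mathcal D_j$.
2. Set $\hat r_j=r_j-\mu_jP^{(j)}\xi$ and $\rho_j=\hat r_j^TSr_j$.
3. If $\rho_j\le0$, set $L_{j+1}=\infty$ and stop. Otherwise set
$$L_{j+1}=L_j+\frac{\mu_j^2}{\rho_j},\qquad P^{(j+1)}=P^{(j)}-\frac{\hat r_j\hat r_j^T}{\hat r_j^TS\hat r_j}. \tag{10}$$

The multiplier is unique, because $h(u^{(j)})=0<h(u_{\rm b})$ forces $b\not\perp\mathcal D_j$. Since $\hat r_j\perp\mathcal D_j$, Lemma 3 in the Appendix shows inductively that $\mathcal D_{j+1}=\mathcal D_j\oplus\mathbb RS\hat r_j$. The recursion therefore stops at some $j\le m$. Define the staircase $U(\ell)=u^{(j)}$ for $L_j\le\ell<L_{j+1}$.

**Theorem 5 (Staircase).** Assume (M1), $\beta_t\to\infty$, and a schedule that is not summable. For every $L<\infty$,
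$$\lim_{N\to\infty}\ \sum_{t\ge N:\ \Omega_t\le L}\omega_t\,\|u_t-U(\Omega_t)\|=0.$$

*Proof.* See Appendix. ∎

The filter thus solves the oracle problem on an affine space that gains one dimension at a time. The vector $r_j$ is the true optimality residual, and $\hat r_j$ is the residual according to the GP mean. A level with $\mu_j=0$ takes no clock time. The other levels last for $\mu_j^2/\rho_j$, or indefinitely if $\rho_j\le0$. If $\psi_0=\theta$, then $\rho_j=\|r_j\|_S^2$ and the last level is $u^*$.

## VI. Example

Let $m=2$, $h(u)=-1+u_1$, $C_0=I$ and $u_{\rm b}=(2,2)$, with exact measurements. The oracle is $u^*=(1,0)$. Let $\psi_0=(-1,1,\tilde b)$, so that the nominal model is perfect when $\tilde b=0$. Direct calculation gives $k=1$, $L_1=0$, and
$$u^{(1)}=u^\circ=(1,1),\quad \mu_1=2,\quad r_1=(-1,1),\quad \hat r_1=(1-\tilde b)r_1,\quad \rho_1=2(1-\tilde b).$$

With a summable schedule and large $N$, the filter ends near $(1,1)$, whatever the value of $\tilde b$. It pays about twice the oracle cost forever, by using an input channel that has no effect on safety.

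With $\beta_t^2=c\ln t$ and $\tilde b<1$, the staircase jumps to $u^*$ at clock time $2/(1-\tilde b)$. This can take many samples. For $\tilde b=0$, Lemma 2(d) shows that the clock cannot reach $2$ before
$$\ln t\ge e^{2c/3-1-o(1)}\ln N.$$

If $\tilde b=1$, the posterior is invariant under exchanging the two inputs, so every $u_t$ lies on the diagonal. The limit in Theorem 3 is then $(1,1)$. Hence that theorem cannot promise the oracle for an arbitrary nominal model.

## VII. Conclusion

At a fixed state and under our assumptions, a self-trained GP safety filter preserves its own feasibility. With several inputs, whether it is guaranteed to shed its conservatism depends on the series $\sum_t1/(t\beta_t^2)$, and the standard multiplier is on the wrong side of this threshold. We have not treated states that vary over a continuum, an active Lyapunov constraint, or the law of the waiting times under measurement noise.

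## Appendix

**Lemma 3.** Let $v_0,\dots,v_j$ be nonzero and pairwise $S$-orthogonal. Put $Q=S^{-1}-\sum_{i<j}v_iv_i^T/\|v_i\|_S^2$ and $s^*=1/\|v_j\|_S^2$. Then $QSv_j=v_j$. The matrix $Q-sv_jv_j^T$ is positive semidefinite for $0\le s\le s^*$. Its kernel is $\operatorname{span}\{Sv_i:i<j\}$ for $s<s^*$, and $\operatorname{span}\{Sv_i:i\le j\}$ for $s=s^*$.

*Proof.* The vectors $S^{1/2}v_i$ are orthogonal, and $S^{1/2}QS^{1/2}$ is the orthogonal projector onto the complement of those with $i<j$. All claims follow by conjugating with $S^{1/2}$. ∎

### A common limit

Fix $\theta$ and a schedule with $\beta_t\to\infty$. Consider a sequence of regular runs with $N\to\infty$ in which $\sup_t\|\psi_t\|$ has a common bound. We pass to subsequences freely.

By Lemma 2(a) and (4), $\sup_{t\ge N}\sigma_t=O(1/\beta_N)$. Also $\sigma_t(u_{\rm b})\le N^{-1/2}$ for $t\ge N$. Therefore
$$\sup_{t\ge N}\|u_t-u_{\rm b}\|_{P_t}\le\sup_{t\ge N}\big(\sigma_t+\sigma_t(u_{\rm b})\big)\to0. \tag{11}$$
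Moreover $P_N\to S^{-1}$, because the Schur complement formula gives
$$v^TP_N^{-1}v=\min_{c\in\mathbb R}\big[\|(c,v)\|_{\Lambda_0}^2+N(c+v^Tu_{\rm b})^2\big]\to v^TSv.$$

Introduce a time $\tau\ge0$ in which step $t\ge N$ lasts $\omega_t(1+\|d_t\|^2)$. These durations tend to zero uniformly, since
$$\omega_t\|d_t\|^2\le\|C_ty_t\|^2\le\|C_0\|\sigma_t^2.$$
Let $T^N\le\infty$ be their sum. Interpolate $P_t$ and $\Omega_t$ linearly to obtain $P^N(\tau)$ and $\Omega^N(\tau)$, held constant after $T^N$. During step $t$, set $u^N=u_t$, $\hat b^N=\hat b_t$ and
$$(\alpha^N,q^N,\nu^N)=\frac{(1,d_t,\nu_t)}{\sqrt{1+\|d_t\|^2}}.$$
Lemma 2 becomes
$$\dot P^N=-q^N(q^N)^T,\quad \dot\Omega^N=(\alpha^N)^2,\quad q^N=\alpha^N\hat b^N-\nu^Nu^N,\quad (\alpha^N)^2+\|q^N\|^2=1. \tag{12}$$
All the step functions are uniformly bounded, because $\|u^*\|\le\|u^N\|\le\|u_{\rm b}\|$.

By the Arzelà–Ascoli theorem, we may assume that $P^N\to P$ and $\Omega^N\to\Omega$ locally uniformly, and that $T^N\to T\in[0,\infty]$. The limit $P$ is continuous, positive semidefinite and nonincreasing. Thus $\mathcal D(\tau)=\ker P(\tau)$ increases through finitely many values, each taken on an interval that is closed on the left and open on the right.

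For $\tau_1<T$ and $v\in\mathcal D(\tau_1)$, (12) gives
$$\int_{\tau_1}^{T^N}(v^Tq^N)^2\,d\tau\le v^TP^N(\tau_1)v\to0.$$
Apply this to a basis of each kernel, and extract a subsequence along which the integrands tend to zero almost everywhere. With (11), we conclude that for almost every $\tau<T$, every limit point $(u,q)$ of $(u^N(\tau),q^N(\tau))$ satisfies
$$u\in u_{\rm b}+\mathcal D(\tau),\qquad h(u)\ge0,\qquad q\perp\mathcal D(\tau). \tag{13}$$

### Proof of Theorem 2

Summability and monotonicity imply $\ln N/\beta_N^2\to0$, since this ratio is at most a constant times $\sum_{\sqrt N\le t\le N}1/(t\beta_t^2)$. Lemma 1 therefore applies, and Lemma 2(d) gives $\Omega_\infty\to0$ uniformly over regular runs.

Consider a sequence of runs as above. We have $T^N\le\Omega_\infty+\operatorname{tr}P_0$, so $T<\infty$ and $P^N\to P$ uniformly. Since $\int(\alpha^N)^2d\tau=\Omega_\infty\to0$, we may assume that $\alpha^N\to0$ almost everywhere. By (12), $q^N+u^N/\|u^N\|\to0$ almost everywhere.

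Now (13) shows that $u^N(\tau)$ converges to the unique point $p$ of $u_{\rm b}+\mathcal D(\tau)$ orthogonal to $\mathcal D(\tau)$, which is its point of least norm. Hence, for almost every $\tau<T$,
$$h(p)\ge0,\qquad \dot P=-pp^T/\|p\|^2. \tag{14}$$

The vectors $p_0,\dots,p_{k-1}$ are safe, and so nonzero. They are $S$-orthogonal, because $Sp_i\in\mathcal K_{i+1}$ and $p_j\perp\mathcal K_j$. Counting dimensions gives $\operatorname{span}\{Sp_i:i<j\}=\mathcal K_j$ for $j\le k$.

Starting from $P(0)=S^{-1}$, equation (14) and Lemma 3 show that $\mathcal D(\tau)$ runs through $\mathcal K_0,\mathcal K_1,\dots$ in order. It cannot reach $\mathcal K_k$ before time $T$. Otherwise it would equal $\mathcal K_k$ on an interval, and (14) would make $p_k$ safe. Thus $\ker P(T)\subseteq\mathcal K_k$.

Every $P_t$ dominates $P^N(T^N)$, which converges to $P(T)$. By (11), $\sup_{t\ge N}\|u_t-u_{\rm b}\|_{P(T)}\to0$. This proves (7) along a subsequence of any such sequence of runs, and hence along the whole sequence.

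Let $k=1$. Then $u^\circ$ is the only zero of $h$ on the line $u_{\rm b}+\mathcal K_1$, and it is the unique safe point of least norm on that line. In each run, Lemma 2 provides times along which $h(u_t)\to0$ and $u_t-\bar u_t\to0$. With (7) and (4), this gives $\limsup_t\|u_t\|\le\|u^\circ\|+o(1)$ as $N\to\infty$. The inputs are safe and approach the line, so (8) follows by compactness.

Under (M1), the common bound on $\psi_t$ follows from (3), and the proof is complete.

Under (M2), fix $R$ and a tolerance. For each $\theta$ and all large $N$, we have shown that no regular run with $\sup_t\|\psi_t\|\le R$ exceeds that tolerance. By dominated convergence, the probability of such a run exceeding it tends to zero. The probability that Assumption 1 holds but the run is not regular also tends to zero. Finally, Doob's inequality gives $\mathbb P(\sup_t\|\psi_t\|>R)\le\mathbb E\|\theta\|^2/R^2$ for every $N$. Let $R\to\infty$. ∎

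### Proof of Theorem 5

We use the common limit. By Lemma 2(d), $T^N=T=\infty$.

*Step 1: the mean.* Write $\Lambda_0(\psi_0-\theta)=c_0(1,u_{\rm b})+(0,\xi)$ with $c_0\in\mathbb R$. Since $\sigma_t(u_{\rm b})\le N^{-1/2}$, equation (3) gives $\hat b_t=b+P_t\xi+O(N^{-1/2})$ uniformly in $t\ge N$. Thus
$$\hat b^N(\tau)\to b+P(\tau)\xi,\qquad\text{with}\quad P(\tau)\xi\perp\mathcal D(\tau).$$

*Step 2: complementary slackness.* By (6), the $i$-th largest value of $\sigma_t^2$ over $t\ge N$ is $O(\ln(1+i)/i)$, uniformly in $N$. It is also $O(1/\beta_N^2)$. Dominated convergence gives $\sum_{t\ge N}\sigma_t^4\to0$. By Lemma 2(a),
$$\int\big(\alpha^Nh(u^N)\big)^2d\tau=\sum_{t\ge N}\omega_th(u_t)^2\le(1+\varepsilon)^2\sum_{t\ge N}\sigma_t^4\to0.$$
We may therefore assume that $\alpha^Nh(u^N)\to0$ almost everywhere.

*Step 3: the limit equation.* For almost every $\tau$, every limit point $(u,\alpha,\nu)$ of $(u^N,\alpha^N,\nu^N)$ satisfies
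$$u\in u_{\rm b}+\mathcal D(\tau),\qquad h(u)\ge0,\qquad \alpha h(u)=0,\qquad \alpha b-\nu u\perp\mathcal D(\tau).$$
Here $\alpha,\nu\ge0$, and by (12) they are not both zero. If $\nu=0$, then $h(u)=0$ and $b\perp\mathcal D(\tau)$, contradicting $h(u_{\rm b})>0$.

So $\nu>0$, and $u$ is the safe point of least norm in $u_{\rm b}+\mathcal D(\tau)$, with multiplier $\mu=\alpha/\nu$. The normalization in (12) then determines $\alpha$ and $\nu$, so the limit point is unique. By bounded convergence,
$$\dot P=-\frac{\hat r\hat r^T}{\mu^2+\|\hat r\|^2},\qquad \dot\Omega=\frac{\mu^2}{\mu^2+\|\hat r\|^2},\qquad \hat r=u-\mu(b+P\xi). \tag{15}$$
The denominator is positive because $u\ne0$. While $\mathcal D$ is constant, so are $u$ and $\mu$, and (15) is a smooth differential equation with a unique solution.

*Step 4: its solution.* Suppose that $(P,\Omega)$ reaches $(P^{(j)},L_j)$, as it does for $j=0$ at $\tau=0$. If $\hat r_j=0$, then $\rho_j=0$ and $P$ remains constant.

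Otherwise put $c=\mu_j\hat r_j^T\xi$. Substitution shows that, until the kernel changes, the solution is
$$P=P^{(j)}-s\,\hat r_j\hat r_j^T,\qquad \hat r=(1+cs)\hat r_j,\qquad \Omega=L_j+\frac{\mu_j^2s}{1+cs},$$
where $s$ starts at zero and obeys
$$\dot s=\frac{(1+cs)^2}{\mu_j^2+(1+cs)^2\|\hat r_j\|^2}.$$
By Lemma 3, the kernel changes exactly when $s=s^*=1/\|\hat r_j\|_S^2$. The same lemma gives $P^{(j)}S\hat r_j=\hat r_j$, and so
$$\rho_j=\hat r_j^TS\big(\hat r_j+\mu_jP^{(j)}\xi\big)=\frac{1+cs^*}{s^*}.$$

If $\rho_j>0$, then $s$ reaches $s^*$ in finite time. At that time $P=P^{(j+1)}$ and $\Omega=L_j+\mu_j^2/\rho_j=L_{j+1}$.

If $\rho_j\le0$, then $s$ stays strictly below the equilibrium $-1/c\le s^*$, and the kernel never changes again. This reproduces the recursion (10).

*Step 5: conclusion.* The sum in the theorem equals the integral of $(\alpha^N)^2\|u^N-U(\Omega_t)\|$ over a $\tau$-interval of length at most $L+\operatorname{tr}P_0+o(1)$. Here $t$ is the step that contains $\tau$.

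On a stage with $\mu_j=0$, we have $\alpha^N\to0$ almost everywhere. Inside a stage with $\mu_j>0$, we have $L_j<\Omega(\tau)<L_{j+1}$. There $U(\Omega_t)=u^{(j)}$ for large $N$, while $u^N\to u^{(j)}$ almost everywhere. The integral tends to zero by bounded convergence. Every sequence $N\to\infty$ has a subsequence with this property, which proves the theorem. ∎
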